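\documentclass[10pt,a4paper,twoside]{article}

\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\bt}{\mathbf{t}}

\title{Kolmogorov-type Statistics Based on Bounded Kernels and their Large Deviations: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short self-contained proof is given of the large deviation theorem of Milo\v sevi\'c and Obradovi\'c for the supremum of a family of $U$-statistics with uniformly bounded, centered kernels and a multidimensional parameter. The statistic is two-sided, and both signs of the kernel have to enter the rate and the condition of monotonicity in parameter; otherwise the statement is false. With this correction the limit is established at every positive level. For non-degenerate families the rate is shown to be quadratic near zero, with an explicit cubic error bound. The extremal problem on which the earlier proof rests is never solved.
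\end{abstract}

\section{Introduction}

Many goodness-of-fit tests reject the null hypothesis when the supremum of a family of $U$-statistics is large. Such tests are usually compared by their Bahadur efficiency (see \cite{bahadur}, \cite{nikitinBook}). This requires the large deviation rate of the statistic, and above all its behaviour near zero.

For a single bounded non-degenerate kernel this behaviour was found by Nikitin and Ponikarov \cite{ponikarov}. Nikitin \cite{nikitin} treated families with a real parameter. Milo\v sevi\'c and Obradovi\'c \cite[Theorem 2.2]{mo} stated the multidimensional theorem, referring to \cite{nikitin} for the method of proof.

That method starts from a Sanov theorem for $U$-empirical measures and from the results of \cite{ponikarov}. The Euler--Lagrange equation of the resulting extremal problem is solved by two applications of the implicit analytic operator theorem, with majorant series that are uniform in the parameter. Parameters with small variance are handled separately by the inequality of Arcones \cite{arcones}, and the two bounds obtained are compared at small levels.

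Here we give a proof that needs none of these results. Instead of minimizing the Kullback--Leibler information under a nonlinear constraint, we estimate how large the mean of the kernel can be when the information is given. Taylor's formula does this with an error that does not depend on the variance, so all parameter values are treated at once. A fourth moment bound and compactness then give the limit at every level, not only at small ones.

Several ingredients are classical. Partitions and multinomial probabilities were used for large deviations in \cite{gor}. Approximation of the kernel underlies the large deviation principles in \cite{es} and \cite{liuwu}, and our upper bound for one kernel is a bare version of that argument, based on the averaging device of Hoeffding \cite{hoeffding}. The lower bound is the usual change of measure, combined with the fourth moment method (see \cite{berger}) and standard moment counts (see \cite[Chapter 5]{serfling}). The closest relative of Lemma \ref{local} is due to Lam \cite[Theorem 3.2]{lam}, who expanded the same maximum to a higher order, for one non-degenerate function, by solving a fixed point equation.

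Section 2 contains the statement, together with the correction that it needs, and Section 3 contains the whole proof. Section 4, which the proof does not use, deals with the one-sided statistic, the necessity of the correction and the tests from \cite{mo}.

\section{Supremum-type Statistics and the Main Theorem}

Let $X_1,X_2,\ldots$ be i.i.d. with distribution $\mu$. For a symmetric measurable kernel $\Phi$ of degree $m\geq1$ write
\begin{equation*}
U_n[\Phi]=\binom{n}{m}^{-1}\sum_{1\leq i_1<\cdots<i_m\leq n}\Phi(X_{i_1},\ldots,X_{i_m}).
\end{equation*}
Consider kernels $\Phi_{\bt}=\Phi(\cdot,\bt)$ indexed by $T=[a_1,b_1]\times\cdots\times[a_p,b_p]$. Infinite endpoints are allowed if the kernels are defined there, so $T$ is always compact. The family is \textit{bounded and centered} if $|\Phi_{\bt}|\leq M$ and $E\Phi_{\bt}=0$ for one constant $M$ and all $\bt$. Put
\begin{equation*}
U_n(\bt)=U_n[\Phi_{\bt}],\qquad K_n=\sup_{\bt\in T}|U_n(\bt)|,\qquad \sigma_0^2=\sup_{\bt\in T}E\varphi_{\bt}^2(X_1),
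\end{equation*}
where $\varphi_{\bt}(x)=E\Phi_{\bt}(x,X_2,\ldots,X_m)$. Suprema are assumed to be measurable. Of the non-degeneracy required in \cite{mo} we need only its consequence $\sigma_0>0$.

Suppose that for each $N$ the set $T$ is divided into finitely many closed boxes $C$ with upper corners $\bt_C$. The condition of \textit{monotonicity in parameter} from \cite{mo} asks that
\begin{equation}\label{one}
U_n(\bt)-U_n(\bt_C)\leq\Delta_n(N)\quad\text{for all }C\text{ and }\bt\in C,
\end{equation}
where the random variables $\Delta_n(N)$ satisfy, for some $\tau_N\to0$,
\begin{equation}\label{delta}
\lim_{N\to\infty}\limsup_{n\to\infty}\frac1n\log P\{\Delta_n(N)>\tau_N\}=-\infty.
\end{equation}
Imposed on both $\Phi$ and $-\Phi$, with the same boxes, \eqref{one} reads
\begin{equation}\label{two}
|U_n(\bt)-U_n(\bt_C)|\leq\Delta_n(N)\quad\text{for all }C\text{ and }\bt\in C.
\end{equation}
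Finally, define
\begin{equation}\label{g}
g_{\pm\Phi}(\eps,\bt)=-\lim_{n\to\infty}\frac1n\log P\{\pm U_n(\bt)\geq\eps\},
\end{equation}
\begin{equation*}
G_\pm(\eps)=\inf_{\bt\in T}g_{\pm\Phi}(\eps,\bt),\qquad g_K(\eps)=\min\{G_+(\eps),G_-(\eps)\}.
\end{equation*}

\begin{theorem}\label{main}
Let the family of kernels be bounded and centered. Then the limits \eqref{g} exist in $[0,\infty]$ for all $\eps>0$ and $\bt\in T$, and the following holds.
\begin{itemize}
\item[(i)] Under \eqref{delta} and \eqref{two}, for every $\eps>0$,
\begin{equation*}
\lim_{n\to\infty}\frac1n\log P\{K_n\geq\eps\}=-g_K(\eps).
\end{equation*}
\item[(ii)] If $\sigma_0>0$ and $G$ is any of $G_+$, $G_-$, $g_K$, then
\begin{equation*}
\Big|G(\eps)-\frac{\eps^2}{2m^2\sigma_0^2}\Big|\leq\frac{5M\eps^3}{m^2\sigma_0^4},\qquad 0<\eps\leq\frac{\sigma_0^2}{10M}.
\end{equation*}
\end{itemize}
\end{theorem}

In \cite{mo} the theorem is printed with \eqref{one} in place of \eqref{two} and with $G_+$ in place of $g_K$. Read literally it is false, because $K_n$ also reacts to negative values of $U_n(\bt)$, and Section \ref{examples} shows that each of the two changes is needed. Both signs are likewise used for the two-sided statistics in \cite[Theorem 2.4]{nikitin}. The expansion (ii) is unaffected. The printed hypothesis and the printed rate belong to the statistic $\sup_{\bt}U_n(\bt)$, which is covered by Theorem \ref{onesided}.

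\section{The Lemmas and the Proof}

Dividing the kernels and $\eps$ by $M$, we assume that $M=1$. In the first two subsections $\Phi$ is a single kernel with $|\Phi|\leq1$, and $U_n=U_n[\Phi]$.

By a density we mean a probability density with respect to $\mu$. Let $P_f$ be the probability under which the observations are i.i.d. with density $f$, and put
\begin{equation*}
H(f)=\int f\log f\,d\mu,\qquad \theta(f)=\int\Phi\,f^{\otimes m}\,d\mu^m,
\end{equation*}
\begin{equation*}
J(\eps)=\inf\{H(f):\theta(f)\geq\eps\},\qquad\inf\emptyset=\infty.
\end{equation*}

\subsection{The Rate for One Kernel}

We shall use two simple facts. First, take a partition of the sample space into sets $A_1,\ldots,A_d$ of positive measure, and replace $\Phi$ by its average on each product $A_{j_1}\times\cdots\times A_{j_m}$. We call the result $\Psi$ a \textit{step version} of $\Phi$. It is symmetric and $|\Psi|\leq1$. Since indicators of rectangles span a dense subspace of $L^1(\mu^m)$, the partition can be chosen to make $E|\Phi-\Psi|$ arbitrarily small.

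Second, for any bounded kernel $D$, the statistic $U_n[D]$ is the average, over all permutations of the sample, of the mean of $D$ over $k=\lfloor n/m\rfloor$ disjoint blocks. Jensen's inequality gives $Ee^{\lambda kU_n[D]}\leq(Ee^{\lambda D})^k$, and hence Hoeffding's bound
\begin{equation}\label{hoef}
P\{U_n[D]\geq\delta\}\leq\big(e^{-\lambda\delta}Ee^{\lambda D}\big)^{\lfloor n/m\rfloor},\qquad\lambda>0.
\end{equation}

\begin{lemma}\label{mean}
For any distribution of the observations, $\liminf_nP\{U_n\geq EU_n\}>0$.
\end{lemma}

\noindent\textbf{Proof.} Subtracting a constant, let $E\Phi=0$. We may assume that $\Phi$ is not a.s. zero. Let $c\geq1$ be the least integer for which $E(\Phi|X_1,\ldots,X_c)$ is not a.s. zero. Two summands of $U_n$ with $j$ common indices have covariance $E(E(\Phi|X_1,\ldots,X_j))^2\geq0$, so $EU_n^2\geq\gamma n^{-c}$ for some $\gamma>0$ and all large $n$.

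A product of four summands has mean zero unless each of them shares at least $c$ indices with the other three. In that case it involves at most $4(m-c)+4c/2=4m-2c$ distinct indices. Thus $EU_n^4=O(n^{-2c})$. By H\"older's inequality and $E|U_n|=2E\max(U_n,0)$,
\begin{equation*}
(EU_n^2)^3\leq(E|U_n|)^2\,EU_n^4\leq4P\{U_n\geq0\}\,EU_n^2\,EU_n^4,
\end{equation*}
and the claim follows.\hfill$\Box$

\begin{lemma}\label{single}
The function $J$ is left-continuous, and for every $\eps>0$
\begin{equation*}
\lim_{n\to\infty}\frac1n\log P\{U_n\geq\eps\}=-J(\eps).
\end{equation*}
\end{lemma}

\noindent\textbf{Proof.} \textit{Left continuity.} Clearly $J$ is nondecreasing. Let $J(\eps-)<r<\infty$ and choose $f_k$ with $H(f_k)\leq r$ and $\theta(f_k)\geq\eps-1/k$. The set of densities with $H\leq r$ is uniformly integrable, convex and, by Fatou's lemma, closed in $L^1(\mu)$. A uniformly integrable sequence has a weakly convergent subsequence (the Dunford--Pettis theorem), so we may assume that $f_k\to f$ weakly, with $H(f)\leq r$.

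Then $\int\Psi f_k^{\otimes m}d\mu^m\to\int\Psi f^{\otimes m}d\mu^m$ for every step version $\Psi$. The densities $f_k^{\otimes m}$ have information at most $mr$, so they too are uniformly integrable, and the convergence extends to $\Phi$. Hence $\theta(f)\geq\eps$ and $J(\eps)\leq r$.

\smallskip
\textit{Lower bound.} Let $\theta(f)\geq\eps$ and $H(f)<r<\infty$. Consider the event
\begin{equation*}
B_n=\Big\{U_n\geq\theta(f),\ \sum_{i=1}^n\log f(X_i)\leq nr\Big\}.
\end{equation*}
By Lemma \ref{mean} and the law of large numbers, $\liminf_nP_f(B_n)>0$. Since $P\{U_n\geq\eps\}\geq P(B_n)\geq e^{-nr}P_f(B_n)$, the lower limit is at least $-J(\eps)$.

\smallskip
\textit{Upper bound.} Let $r<J(\eps)$. Choose in turn $\delta>0$, $\lambda>0$ and a step version $\Psi$ so that
\begin{equation*}
J(\eps-2\delta)>r,\qquad 2e^{-\lambda\delta}\leq e^{-mr},\qquad Ee^{\lambda(\Phi-\Psi)}\leq2.
\end{equation*}
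By \eqref{hoef}, $P\{U_n[\Phi-\Psi]\geq\delta\}=O(e^{-nr})$.

Let $f_n$ be the histogram, equal on $A_j$ to $\#\{i\leq n:X_i\in A_j\}/(n\mu(A_j))$. Then $\theta(f_n)$ is the mean of $\Psi(X_{i_1},\ldots,X_{i_m})$ over all $n^m$ index vectors, so it differs from $U_n[\Psi]$ by at most $m^2/n$. For $n\geq m^2/\delta$, the inequalities $U_n\geq\eps$ and $U_n[\Phi-\Psi]<\delta$ therefore force $\theta(f_n)\geq\eps-2\delta$, and so $H(f_n)>r$.

The histogram has at most $(n+1)^d$ possible values $f$. On the event $\{f_n=f\}$ we have $\prod_if(X_i)=e^{nH(f)}$, whence $P\{f_n=f\}=e^{-nH(f)}P_f\{f_n=f\}\leq e^{-nH(f)}$. Altogether,
\begin{equation*}
P\{U_n\geq\eps\}\leq O(e^{-nr})+(n+1)^de^{-nr}.
\end{equation*}
It remains to let $r\uparrow J(\eps)$.\hfill$\Box$

\subsection{The Rate near Zero}

The next lemma replaces the solution of the extremal problem. Let $\varphi$ be the projection of $\Phi$ and $\sigma^2=E\varphi^2(X_1)$. The case $\sigma=0$ is allowed.

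\begin{lemma}\label{local}
Let $E\Phi=0$ and $\rho(a)=\sup\{\theta(f):H(f)\leq a^2/2\}$. Then
\begin{equation*}
|\rho(a)-m\sigma a|\leq2m^2a^2\quad\text{for all }a>0.
\end{equation*}
\end{lemma}

\noindent\textbf{Proof.} Write $f=1+u$, so that $H(f)=\int\eta(u)\,d\mu$ with $\eta(u)=(1+u)\log(1+u)-u$. Taylor's formula gives
\begin{equation}\label{taylor}
2\eta(u)=\frac{u^2}{1+\xi}\quad\text{for some $\xi$ between $0$ and $u$}.
\end{equation}
Hence $u^2\leq2\eta(u)(1+|u|)$, which implies $|u|\leq\sqrt{2\eta(u)}+2\eta(u)$. Let $H(f)\leq a^2/2$. The Cauchy--Schwarz inequality, $|\varphi|\leq1$ and the trivial bound $\|u\|_1\leq2$ yield
\begin{equation}\label{linear}
\int\varphi u\,d\mu\leq\sigma a+a^2,\qquad\|u\|_1\leq\min(a+a^2,2)\leq2a.
\end{equation}
For any two densities $f_0$ and $f_1$, differentiation of the product gives
\begin{equation}\label{second}
\Big|\frac{d^2}{ds^2}\,\theta\big((1-s)f_0+sf_1\big)\Big|\leq m(m-1)\|f_1-f_0\|_1^2,\qquad0\leq s\leq1.
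\end{equation}
For $f_0=1$ and $f_1=f$, the value at $s=0$ is zero and the first derivative there is $m\int\varphi u\,d\mu$. Therefore
\begin{equation}\label{remainder}
\Big|\theta(f)-m\int\varphi u\,d\mu\Big|\leq2m(m-1)a^2.
\end{equation}
Together with \eqref{linear}, this proves the upper estimate for $\rho(a)$.

For the lower estimate take $u=\lambda\varphi$ with $\lambda=a/(\sigma+a)$. Then $f=1+u$ is a density, and $H(f)\leq a^2/2$. This is trivial if $\sigma=0$, and otherwise \eqref{taylor} gives $2H(f)\leq\lambda^2\sigma^2/(1-\lambda)\leq a^2$. Since $\int\varphi u\,d\mu=a\sigma^2/(\sigma+a)\geq\sigma a-a^2$, the estimate follows from \eqref{remainder}.\hfill$\Box$

\subsection{Proof of Theorem \ref{main}}

By Lemma \ref{single}, $g_{\pm\Phi}(\cdot,\bt)$ exists and is the function $J$ of the kernel $\pm\Phi_{\bt}$.

\smallskip
(i) Since $K_n\geq\pm U_n(\bt)$ for each $\bt$, the lower limit is at least $-g_K(\eps)$. Now let $r<g_K(\eps)$ and fix $\bt\in T$. By left continuity there is $\delta\in(0,\eps)$ with $g_{\pm\Phi}(\eps-\delta,\bt)>r$ for both signs. Choose $N$ such that $2\tau_N\leq\delta$ and $P\{\Delta_n(N)>\tau_N\}=O(e^{-nr})$. The union $V$ of the boxes containing $\bt$ is a neighbourhood of $\bt$ in $T$, and by \eqref{two}, $|U_n(\mathbf{s})-U_n(\bt)|\leq2\Delta_n(N)$ for $\mathbf{s}\in V$. Thus
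\begin{equation*}
P\Big\{\sup_{\mathbf{s}\in V}|U_n(\mathbf{s})|\geq\eps\Big\}\leq P\{|U_n(\bt)|\geq\eps-\delta\}+P\{\Delta_n(N)>\tau_N\}=O(e^{-nr}).
\end{equation*}
Finitely many such neighbourhoods cover $T$, so $P\{K_n\geq\eps\}=O(e^{-nr})$.

\smallskip
(ii) It is enough to consider $G_+$, because $-\Phi$ has the same $\sigma_0$. Let $\rho_{\bt}$ be the function $\rho$ of the kernel $\Phi_{\bt}$, and let $R=\sup_{\bt}\rho_{\bt}$. By Lemma \ref{local},
\begin{equation}\label{R}
|R(a)-m\sigma_0a|\leq2m^2a^2,
\end{equation}
and by the definitions of $J$ and $\rho$,
\begin{equation}\label{inverse}
R(a)<\eps\ \Rightarrow\ G_+(\eps)\geq a^2/2,\qquad R(a)>\eps\ \Rightarrow\ G_+(\eps)\leq a^2/2.
\end{equation}
Put $x=\eps/\sigma_0^2\leq1/10$ and $a=y\eps/(m\sigma_0)$. Then \eqref{R} says that $|R(a)/\eps-y|\leq2xy^2$. For $y=1-2x$ we have $y^2<1$, so $R(a)<\eps$. For $y=1+4x$ we have $y^2<2$, so $R(a)>\eps$. Hence
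\begin{equation*}
(1-2x)^2\leq\frac{2m^2\sigma_0^2}{\eps^2}\,G_+(\eps)\leq(1+4x)^2.
\end{equation*}
Both ends are within $10x$ of $1$, which is the assertion.\hfill$\Box$

\section{The Monotonicity Condition and the Tests}

\subsection{The One-sided Statistic}

The following theorem uses the monotonicity condition and the rate exactly as they are printed in \cite{mo}. It also provides the continuity that is needed to calculate Bahadur slopes.

\begin{theorem}\label{onesided}
Let the family of kernels be bounded and centered, with $\sigma_0>0$. Then $G_+$, $G_-$ and $g_K$ are continuous at every $\eps\in(0,\sigma_0^2/(35M)]$. Under \eqref{one} and \eqref{delta},
\begin{equation*}
\lim_{n\to\infty}\frac1n\log P\Big\{\sup_{\bt\in T}U_n(\bt)\geq\eps\Big\}=-G_+(\eps)
\end{equation*}
at every continuity point $\eps>0$ of $G_+$. In particular, this holds on the above interval and for all but countably many $\eps>0$.
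\end{theorem}

\noindent\textbf{Proof.} The lower limit is at least $-G_+(\eps)$, as before. The probability is at most $\sum_CP\{U_n(\bt_C)\geq\eps-\tau_N\}+P\{\Delta_n(N)>\tau_N\}$, so the upper limit is at most $-G_+(\eps-)$.

It remains to prove the continuity of $G_+$, again with $M=1$. Let $H(f_0)\leq a^2/2$ and $H(f_1)\leq(2a)^2/2$, so that $\|f_1-f_0\|_1\leq6a$ by \eqref{linear}. For $0<s\leq1$ the mixture $(1-s)f_0+sf_1$ has information at most $(1+3s)a^2/2$. By \eqref{second} and then Lemma \ref{local},
\begin{align*}
\rho_{\bt}(a\sqrt{1+3s})&\geq(1-s)\rho_{\bt}(a)+s\rho_{\bt}(2a)-18sm^2a^2\\
&\geq(1+s)\rho_{\bt}(a)-30sm^2a^2.
\end{align*}
Taking the supremum over $\bt$ and using \eqref{R}, we get
\begin{equation*}
R(a\sqrt{1+3s})-R(a)\geq sma(\sigma_0-32ma).
\end{equation*}
So $R$ is strictly increasing up to $a_0=\sigma_0/(32m)$, and $R(a_0)>\sigma_0^2/35$ by \eqref{R}. If $G_+$ had a jump at $\eps<R(a_0)$, then by \eqref{inverse} every $a>0$ with $G_+(\eps-)<a^2/2<G_+(\eps+)$ would satisfy $a<a_0$ and $R(a)=\eps$. This is impossible.\hfill$\Box$

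\subsection{Three Counterexamples}\label{examples}

In all three examples $T=[0,1]$, the boxes have endpoints $k/N$, the variance function is a positive constant, and all the hypotheses printed in \cite{mo} hold.

\begin{itemize}
\item \textit{The rate of $K_n$ needs both signs.} Let $X_1$ be uniform on $[0,1]$ and $\Phi(x,t)=I\{x\leq3/4\}-3/4$. For $0<\eps<1/4$ we have $G_\pm(\eps)=h(3/4\pm\eps)$, where $h(q)=q\log(4q/3)+(1-q)\log(4(1-q))$. Both $h$ and $h'$ vanish at $3/4$, and $h''(q)=1/(q(1-q))$ is larger at $3/4+s$ than at $3/4-s$. Hence $g_K(\eps)<G_+(\eps)$.

\item \textit{Condition \eqref{one} does not control $K_n$.} Let $X_1$ be uniform on $[0,1]$ and $\Phi(x,t)=x-1/2-2I\{x\in S_t\}$. Here $S_t$ runs through all finite subsets of $[0,1]$ and is empty for rational $t$. Then \eqref{one} holds with $\Delta_n(N)=0$, and $g_K(\eps)>0$ for all $\eps>0$. Yet $K_n\geq3/2$ for every sample.

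\item \textit{Theorem \ref{onesided} can fail at a jump.} Let $X_1=\pm1$ with equal probabilities and $\Phi(x,y,t)=(x+y)/2+c(t)xy$, where $c(0)=0$ and $c(t)=1-t$ for $t>0$. Since $-1/(n-1)\leq U_n[xy]\leq1$, conditions \eqref{one} and \eqref{delta} hold with $\Delta_n(N)=1/N+1/(n-1)$ and $\tau_N=2/N$. Always $U_n(t)<2$, so $G_+(2)=\infty$. Yet $\sup_tU_n(t)=2$ with probability $2^{-n}$.
\end{itemize}

\subsection{The Tests Based on Characterizations}

The two-sided condition is easy to check. Let $M=1$, and suppose that for each $\bt\in T$ the function $\Phi(X_1,\ldots,X_m,\cdot)$ is a.s. continuous at $\bt$. Put
\begin{equation*}
\omega_C=\sup_{\bt\in C}|\Phi_{\bt}-\Phi_{\bt_C}|,\qquad\Delta_n(N)=\max_CU_n[\omega_C],
\end{equation*}
so that \eqref{two} holds. By dominated convergence and compactness, $\max_CE\omega_C\to0$ as the mesh tends to zero. Hence there are $\lambda_N\to\infty$ with $\max_CEe^{\lambda_N\omega_C}\leq2$. For $\tau_N=\lambda_N^{-1/2}$, the upper limit in \eqref{delta} is at most $(\log2-\sqrt{\lambda_N})/m$ by \eqref{hoef}. Thus \eqref{delta} holds as well.

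The symmetrized kernels of the Pareto, logistic and exponentiality tests in \cite{mo} are built from indicators that compare continuous random variables with $t_1$, $t_2$, $t_1t_2$ or $t_1+t_2$. Extended by zero to the boundary of $[1,\infty]^2$, $[-\infty,\infty]^2$ and $[0,\infty]^2$ respectively, they have the above continuity property. So Theorem \ref{main} applies to all three families.

\section{Conclusion}

We proved the large deviation theorem for suprema of $U$-statistics with uniformly bounded, centered kernels from three short lemmas. With both signs taken into account, the limit holds at every positive level under monotonicity in parameter. For non-degenerate families the expansion of the rate, which is what enters the local Bahadur efficiency, follows from Taylor's formula and comes with explicit constants. The power series for a single kernel obtained in \cite{ponikarov} is not needed for this, and we have not reproved it.

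\end{document}
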